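# Voted Regularized Dual Averaging on Noisy Data: Lasso Features, Fictitious Play, and a Vote That Never Settles

Claude

*Autonomous unpublished manuscript*

## Abstract

The voted regularized dual averaging (VRDA) algorithm makes an $L_1$ regularized update on mistakes only, and predicts by a vote among its iterates. We ask which features it ends up selecting from an i.i.d. stream that it cannot fit. On Gaussian data it selects the features of a least-squares lasso, whichever loss it is trained with. In general it need not settle at all. On a simple class of distributions the features compete for votes by fictitious play, and every symmetric game occurs. Consequently, for every $\epsilon>0$ there is a distribution with three features on which the test error of the vote almost surely falls below $\epsilon$ and rises above $1-\epsilon$ infinitely often, although the minimizer of the regularized objective has error below $\epsilon$. This holds for every learning rate and over nearly the whole range of the regularization parameter. With two features, the average subgradient always converges.

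## 1 Introduction

Gao et al. (2013) introduced VRDA to train sparse rerankers for parsing and translation. It combines the voted perceptron (Freund and Schapire 1999) with the regularized dual averaging (RDA) method (Xiao 2010). Both parents behave well on noisy data. For convex losses, RDA minimizes the regularized risk and, under a nondegeneracy condition, identifies the nonzero weights of the minimizer (Lee and Wright 2012). On a finite set of integer-valued samples, the perceptron has bounded weights (Block and Levin 1970). Under i.i.d. sampling it is therefore a finite Markov chain, and its vote shares converge.

Much less is known about the combination. The existing guarantees (Gao et al. 2013; Xu et al. 2013) bound the number of mistakes and the test error by the loss of a comparator on the samples where the run errs. They do not say which features are selected, or whether more data eventually stops changing the selection.

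In this paper we answer both questions. For Gaussian or independent features, VRDA settles on the support of an explicit quadratic program that does not involve the training loss. For general data there is no such result. We realize the fictitious play of an arbitrary symmetric game as a run of VRDA, with the error rates of the features prescribed independently of the game. A coordination game makes the selected feature random. A rock-paper-scissors game makes the vote alternate forever between a nearly perfect classifier and one that is nearly always wrong.

## 2 Notation and Background

We use the reranking framework with two candidates per sample, so our negative results also apply to N-best reranking. The ingredients are:

- I.i.d. samples $z\in\mathbb R^d$, each being the feature vector of the oracle candidate minus that of the other candidate. We write $\mu=E z$.
- A predictor $w$, which makes a mistake on $z$ if $w^Tz\le0$.
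- A loss $\ell(w^Tz)$, a regularization parameter $\lambda>0$ and a learning-rate parameter $\eta>0$.

The objective associated with VRDA is

$$E\,\ell(w^Tz)+\lambda\|w\|_1. \tag{1}$$

We allow the hinge loss $\max\{0,1-x\}$, the logistic loss $2\log(1+e^{-x})$, and the Bayes risk $4/(1+e^x)$ for 0-1 cost. The constant factors can be absorbed into $\lambda$ and $\eta$. They are chosen so that the slope $\rho=-\ell'$ has $\rho(0)=1$. For $x\le0$,

$$0\le\rho(x)\le\bar\rho,\qquad |\rho(x)-1|\le|x|, \tag{2}$$

where $\bar\rho=2$ for the logistic loss and $\bar\rho=1$ otherwise. Results hold for all three losses unless stated otherwise.

Let $\zeta_k$ be the sample on which the $k$-th mistake is made. Starting from $S_0=v_0=w_0=0$, VRDA computes

$$S_k=S_{k-1}+\rho(w_{k-1}^T\zeta_k)\,\zeta_k,\qquad v_k=\mathrm{shrink}(S_k,\lambda k),\qquad w_k=\frac{v_k}{\eta\sqrt k}. \tag{3}$$

Here $\mathrm{shrink}(a,\theta)=\mathrm{sign}(a)\max\{|a|-\theta,0\}$ acts on each coordinate. The average subgradient is $\bar g_k=-S_k/k$. When a vector has a time subscript, we write its coordinates as superscripts.

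Let $k(t)$ be the number of mistakes on the first $t$ samples. Weighting each predictor by its survival count gives the normalized vote and its test error:

$$V_t(z)=\frac1t\sum_{s=1}^t\mathrm{sign}\big(w_{k(s)}^Tz\big),\qquad \mathrm{err}_t=P_z\big(V_t(z)\le0\big). \tag{4}$$

Thus a tied predictor is updated in training and abstains in testing. In our constructions only the zero predictor is ever tied. Breaking its training ties by a fair coin would only lengthen the waits at zero.

## 3 The Long-Run Behavior of VRDA

We first explain why VRDA does not minimize (1), then review related results and state our theorems.

### 3.1 The Dynamics

**Lemma 1** *For every $k\ge0$,*

$$\|v_{k+1}\|_2^2\le\|v_k\|_2^2-2\lambda\|v_k\|_1+\big(2\|\zeta_{k+1}\|_2+\lambda\sqrt d\big)^2. \tag{5}$$

*If $z$ is bounded, then $v_k$ is bounded by a constant, and $w_k=O(k^{-1/2})$.*

*Proof.* Write $S_k=v_k+\lambda k\sigma$ with $\|\sigma\|_\infty\le1$ and $\sigma^Tv_k=\|v_k\|_1$. The norm $\|v_{k+1}\|_2$ is the distance from $S_{k+1}$ to the cube of radius $\lambda(k+1)$. It is therefore at most $\|v_k+\rho(w_k^T\zeta_{k+1})\zeta_{k+1}-\lambda\sigma\|_2$. Expanding the square and using $v_k^T\zeta_{k+1}\le0$ gives (5). If the last term of (5) is at most $D^2$, the norm grows by at most $D$ per step, and does not grow when it exceeds $D^2/(2\lambda)$. ∎

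So on bounded data the weights tend to zero whenever the mistakes continue, wherever the minimizer of (1) lies. The three losses then give asymptotically the same update, whose mean is

$$m(v)=E[\,z\mid v^Tz\le0\,],\qquad m(0)=\mu. \tag{6}$$

The directions of the predictors still matter, because they cast the votes. Feature $j$ is in use exactly when $|\bar g_k^{(j)}|>\lambda$. Feature selection is thus governed by the motion of $-\bar g_k$ along the faces of the cube $[-\lambda,\lambda]^d$.

### 3.2 Comparisons with Related Work

The identification theorems of Lee and Wright (2012) and Duchi and Ruan (2021) concern dual averaging methods that converge to a minimizer. By Lemma 1 they do not apply to VRDA. Theorem 1 is an identification theorem for a method that does not converge to one. Its limit is the sparse discriminant direction of Mai et al. (2012). Its insensitivity to the loss is in the spirit of Li and Duan (1989), who also exploit linear conditional means.

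Long and Servedio (2010) show that noise can make the minimizer of a convex loss a poor classifier. The failure in Theorem 3 is different: the minimizer is good, and the error of the algorithm has no limit.

Fictitious play is due to Brown (1951), and its cycles to Shapley (1964). The limiting triangle for rock-paper-scissors and its description by the best-reply payoff are due to Gaunersdorfer and Hofbauer (1995). Inequality (11) below is a noisy version of one in Monderer et al. (1997). Our rescaling arguments follow the fluid-limit method for queues (Rybko and Stolyar 1992; Dai 1995), and outward spirals under oblique reflection appear in Bernard and El Kharroubi (1991). What we add is that all these games occur in a single learner with a convex loss and i.i.d. data.

### 3.3 Formal Properties

We address three questions:

(1) On which data does VRDA settle on a set of features, and which set is it?
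(2) What can decide the selection on other data?
(3) Must the test error of the vote converge?

**Assumption 1** *The sample $z$ is sub-Gaussian, and $P(v^Tz\le0)\ge p>0$ for all $v$. For some symmetric positive definite $\Sigma$ we have $m(v)=\mu-\Sigma\psi(v)$, where each $\psi_j(v)$ is zero or has the sign of $v_j$.*

Two standard models satisfy this assumption.

*The Gaussian case.* Let $z\sim N(\mu,\Sigma)$ and $v\ne0$. The number $a=\mu^Tv/\sqrt{v^T\Sigma v}$ is bounded in $v$. With $\Phi$ the standard normal distribution function, $P(v^Tz\le0)=\Phi(-a)$. Regressing $z$ on $v^Tz$ gives

$$\psi(v)=\frac{\Phi'(a)}{\Phi(-a)}\,\frac{v}{\sqrt{v^T\Sigma v}}.$$

*The independent case.* Let the coordinates of $z$ be independent and bounded, each taking both signs. Then $\Sigma=I$ works. Indeed, $P(v^Tz\le0\mid z_j)$ is nonincreasing in $z_j$ if $v_j>0$, nondecreasing if $v_j<0$, and constant if $v_j=0$.

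Define

$$b^*=\operatorname*{argmin}_b\Big\{\tfrac12b^T\Sigma b-\mu^Tb+\lambda\|b\|_1\Big\},\qquad x^*=\mu-\Sigma b^*. \tag{7}$$

The first question is answered by Theorem 1 (proved in Appendix A).

**Theorem 1** *Under Assumption 1, almost surely $-\bar g_k=x^*+O(k^{-1/2}\log k)$, and the following hold.*

*(a) A feature with $|x_j^*|<\lambda$ occurs in only finitely many predictors.*

*(b) A feature with $b_j^*\ne0$ occurs in a fraction of the predictors that stays bounded away from zero, and eventually only with the sign of $b_j^*$.*

*(c) Suppose that $z$ is Gaussian, the loss is the hinge loss, and every feature falls under (a) or (b). Then for each test point $z$, the vote $V_t(z)$ converges to a nonrandom limit.*

In the independent case, $b^*=\mathrm{shrink}(\mu,\lambda)$. In the Gaussian case, the optimality conditions show that $b^*/(1+\mu^Tb^*)$ minimizes $\frac12E(1-b^Tz)^2+\lambda'\|b\|_1$ with $\lambda'=\lambda/(1+\mu^Tb^*)$. So VRDA selects the features of a least-squares lasso, even when it is trained with the non-convex Bayes risk.

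For the second question we use a different class of distributions.

**Assumption 2** *The sample $z$ is bounded and is always of one of two kinds. An **easy** sample has all coordinates positive and at most one of them above $\lambda$. A **hard** sample has $\|z\|_\infty\le\lambda/\bar\rho$. For each feature $j$, we have $\mu_j>\lambda$ and $p_j=P(z_j\le0)>0$.*

Here $p_j$ is the error rate of feature $j$ used alone. We define the *game of the distribution* as the matrix $\Gamma$ given by

$$A_{ij}=\frac{E\big[(z_i-\lambda)\mathbf 1\{z_j\le0\}\big]}{\mu_i-\lambda},\qquad \Gamma_{ij}=A_{ij}-A_{jj}. \tag{8}$$

We read $\Gamma_{ij}$ as the payoff of strategy $i$ against strategy $j$. The *tally* $T_j(t)$ is the number of $s\le t$ for which $w_{k(s)}$ is a positive multiple of the unit vector $e_j$.

**Theorem 2** *(a) Under Assumption 2, every predictor is zero or a positive multiple of some $e_j$. Almost surely,*

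$$\liminf_{t\to\infty}\|T(t)\|_1/t>0, \tag{9}$$

$$(\Gamma T(t))_j\ge\max_i(\Gamma T(t))_i-O\big(\sqrt{t\log t}\big)\quad\text{whenever }w_{k(t)}^{(j)}>0, \tag{10}$$

$$\max_i(\Gamma T(t))_i\ge-O\big(\sqrt{t\log t}\big). \tag{11}$$

*(b) Let $\Gamma^0$ be any $d\times d$ matrix with zero diagonal, let $\lambda>0$, and let $0<p_1<\dots<p_d<1$. There is a distribution on $2d$ samples that satisfies Assumption 2, has these error rates, and has a positive multiple of $\Gamma^0$ as its game.*

The proof is in Appendix B. Inequality (10) says that the feature in use is a best reply, up to a vanishing error, to the empirical distribution of the features used so far. This is fictitious play. Subtracting a constant from a column does not change best replies, so part (b) covers every symmetric game. Two cases are of particular interest.

**Corollary 1** *(a) The coordination case. Take the distribution constructed for $\Gamma^0=I-\mathbf 1\mathbf 1^T$. Almost surely the vote eventually agrees with one fixed feature. Each feature is chosen with positive probability.*

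*(b) The cyclic case. Let Assumption 2 hold with $d=3$, and read indices modulo 3. Suppose that $\Gamma_{j+1,j}=\alpha_j>0$ and $\Gamma_{j-1,j}=-\beta_j<0$, and that the ratios $r_j=\beta_{j-1}/\alpha_j$ satisfy $r_1r_2r_3>1$. Let $P_j$ be the probability vector proportional to*

$$e_j+\frac{e_{j-1}}{r_j}+\frac{e_{j+1}}{r_jr_{j-1}}. \tag{12}$$

*Almost surely, the limit points of $T(t)/\|T(t)\|_1$ form exactly the boundary of the triangle $P_1P_2P_3$, and $\bar g_k$ does not converge.*

We now answer the third question. For a convex loss, zero minimizes (1) exactly when $\lambda\ge\|\mu\|_\infty$. The useful range of $\lambda$ is therefore $(0,\|\mu\|_\infty)$.

**Theorem 3** *For every $\epsilon\in(0,1/2)$ there is a distribution on six samples in $\mathbb R^3$, with $\|\mu\|_\infty=1$, such that the following holds for every $\lambda\in[\epsilon,1-\epsilon]$ and every $\eta>0$. Every minimizer of (1) has error below $\epsilon$, whereas almost surely*

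$$\liminf_{t\to\infty}\mathrm{err}_t<\epsilon\qquad\text{and}\qquad\limsup_{t\to\infty}\mathrm{err}_t>1-\epsilon.$$

Both results are proved in Appendix C. Three features are the fewest for which the average subgradient can cycle, as we show in Appendix D.

**Theorem 4** *If $d\le2$ and $z$ is bounded, then $\bar g_{k(t)}$ converges almost surely.*

## 4 A Six-Sample Reranking Task

The distribution in Theorem 3 uses samples of very different sizes in order to cover a wide range of $\lambda$. Cycling itself does not need this, as the task in Table 1 shows.

| Sample | Kind | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|---|
| 1 | easy | 558 | 100 | 100 |
| 2 | easy | 100 | 992 | 100 |
| 3 | easy | 100 | 100 | 766 |
| 4 | hard | −2 | −100 | −71 |
| 5 | hard | 22 | −88 | −2 |
| 6 | hard | 22 | −4 | 7 |

Table 1. Six equally likely samples, used with the hinge loss and $\lambda=100$.

Here $6(\mu-\lambda\mathbf 1)=(200,400,300)$, and (8) gives exactly

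$$A=-\frac1{100}\begin{pmatrix}51&129&90\\50&123&97\\57&122&91\end{pmatrix},\qquad \Gamma=\frac1{100}\begin{pmatrix}0&-6&1\\1&0&-6\\-6&1&0\end{pmatrix}.$$

Corollary 1(b) applies with $r_1=r_2=r_3=6$. Each feature in turn comes to hold about $36/43$ of the votes cast, and then loses its majority to the next. Almost surely, the test error takes each of the values $1/6$, $1/2$ and $1/3$ infinitely often. Each full round is asymptotically 216 times as long as the previous one, measured in votes cast, so the run has longer and longer stretches that look like convergence.

## 5 Conclusion

Restricting RDA to mistakes changes what it computes on noisy data. For Gaussian or independent features, it still selects a well-defined set, given by (7). In general the selection can follow any symmetric game, and neither more data nor tuning $\eta$ makes the vote converge. Our examples are constructed, and we do not claim that the cycles occur on natural language corpora. It remains open to extend Theorem 1 to longer candidate lists.

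## Appendix A. The Proof of Theorem 1

In all appendices, $c$ and $C$ are positive constants that may change from line to line. Constants in almost sure bounds may depend on the run.

### A.1 Analysis of the features

The optimality conditions for (7) are $\|x^*\|_\infty\le\lambda$ and $x^{*T}b^*=\lambda\|b^*\|_1$.

Every predictor errs with probability at least $p$, so there are infinitely many mistakes. Given $\zeta_1,\dots,\zeta_k$, the law of $\zeta_{k+1}$ is at most $1/p$ times the law of $z$. Hence $\psi$ is bounded. By the Borel–Cantelli lemma and the martingale strong law, almost surely $\|\zeta_k\|_2^2=O(\log k)$ and $\sum_{i\le k}\|\zeta_i\|_2^2=O(k)$. Summing (5) gives

$$\sum_{i<k}\|v_i\|_1=O(k). \tag{A.1}$$

Let $y_k=S_k-kx^*$. By Assumption 1,

$$y_{k+1}-y_k=\Sigma\big(b^*-\psi(v_k)\big)+\xi_{k+1}+\chi_{k+1}. \tag{A.2}$$

Here $\xi_{k+1}=\zeta_{k+1}-m(v_k)$ is a martingale difference with bounded conditional variance, and $\|\chi_{k+1}\|_2\le\|w_k\|_2\|\zeta_{k+1}\|_2^2$ by (2). By (A.1) and summation by parts, $\sum_{i\le k}\|\chi_i\|_2=O(\sqrt k\log k)$.

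Two inequalities control the drift in (A.2).

- If $v_k^{(j)}\ne0$, then $|S_k^{(j)}|>\lambda k\ge k|x_j^*|$, so $y_k^{(j)}$ has the sign of $v_k^{(j)}$. Hence $y_k^T\psi(v_k)\ge0$.
- With $\sigma$ as in Lemma 1, $y_k^Tb^*=v_k^Tb^*+\lambda k(\sigma^Tb^*-\|b^*\|_1)\le v_k^Tb^*$.

For $W_k=\frac12y_k^T\Sigma^{-1}y_k$ we obtain

$$W_{k+1}-W_k\le v_k^Tb^*+y_k^T\Sigma^{-1}(\xi_{k+1}+\chi_{k+1})+C\big(1+\|\zeta_{k+1}\|_2^2\big). \tag{A.3}$$

A square-integrable martingale with predictable quadratic variation $q_k$ is almost surely $O(\sqrt{1+q_k}\,\log(2+q_k))$ (Hall and Heyde 1980, Section 2.6). Let $Y_k=1+\max_{i\le k}\|y_i\|_2$, which is $O(k)$. The martingale $\sum_{i<k}y_i^T\Sigma^{-1}\xi_{i+1}$ has $q_k\le CkY_k^2$. Summing (A.3) and maximizing over times up to $k$ therefore gives

$$Y_k^2\le Ck+CY_k\sqrt k\log k.$$

Thus $Y_k=O(\sqrt k\log k)$. This proves the rate for $\bar g_k$, and (a) follows.

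Summing (A.2) now shows that $\frac1k\sum_{i<k}\psi(v_i)\to b^*$. Since $\psi$ is bounded and $\psi_j(v)=0$ when $v_j=0$, a feature with $b_j^*\ne0$ occurs with positive lower frequency. For such a feature $x_j^*=\lambda\,\mathrm{sign}(b_j^*)$, so $S_k^{(j)}$ eventually has the sign of $b_j^*$. This proves (b).

### A.2 Analysis of the vote

Let $J$ be the support of $b^*$. If $J$ is empty, then $V_t(z)\to0$ by (a). Otherwise, flip coordinates so that $b_J^*>0$. Writing $u_+$ for the positive part, consider the Markov chain on $\mathbb R^J$ given by

$$u'=u+\mathbf 1\{u_+^Tz_J\le0\}\,(z_J-\lambda\mathbf 1). \tag{A.4}$$

The chain moves with probability at least $p$. Given a move, its mean increment is $\Sigma_{JJ}(b^*-\psi(u_+))_J$, where $u_+$ is padded with zeros. Let

$$W(u)=\tfrac12u^T\Sigma_{JJ}^{-1}u+K\|u_+\|_2^2.$$

As in (5) and (A.3), the mean change of $W$ given a move is at most $u^Tb_J^*-2K\lambda\|u_+\|_1+C$. For a large fixed $K$, this is at most $C-c\|u\|_1$.

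The chain can move from $u$ to any $u'\le-\lambda\mathbf 1$, because then $u_+^T(u'-u+\lambda\mathbf 1)\le0$. The Gaussian density of this move is bounded below when $u$ and $u'$ range over compact sets. So the chain is irreducible and compact sets are small. By the Foster–Lyapunov criterion it is positive Harris recurrent. Time averages of each bounded function therefore converge almost surely to the stationary mean, from every starting point (Meyn and Tweedie 2009, Theorems 11.3.4 and 17.1.7).

For each $n$, start a copy of (A.4) at time $n$ from the $J$-coordinates of $y_{k(n)}$, and drive it by the training samples. Almost surely all these copies obey the law of large numbers. By (a) and (b), for large $n$ the copy coincides with the run forever, with $v=u_+$. Hence $V_t(z)$ converges to the stationary mean of $\mathrm{sign}(u_+^Tz_J)$. ∎

## Appendix B. The Proof of Theorem 2

### B.1 Reduction to fictitious play

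Each update adds to $S_k$ a vector whose coordinates are at least $-\lambda$. So no weight is ever negative, and $v_k=(y_k)_+$, where now $y_k=S_k-\lambda k\mathbf 1$.

If $v_k=0$, the update adds $z-\lambda\mathbf 1$ to $y_k$, which raises at most one coordinate. If $v_k$ is a positive multiple of $e_j$, only a hard sample can be a mistake, and no coordinate of $y_k$ rises. By induction, at most one feature is in use at any time.

Define $u_i(t)=y_{k(t)}^{(i)}/(\mu_i-\lambda)$. By (2) and Lemma 1, replacing $\rho$ by 1 in any $t$ consecutive increments of $u$ changes them by $O(\sqrt t)$ in total. After this replacement the increments are bounded. Their conditional mean is $\mathbf 1$ when the predictor is zero, and column $j$ of $A$ when feature $j$ is in use.

Let $T_0(t)=t-\|T(t)\|_1$ and $H(t)=T_0(t)+\sum_{j=1}^dA_{jj}T_j(t)$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely

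$$u(t)=H(t)\mathbf 1+\Gamma T(t)+O\big(\sqrt{t\log t}\big). \tag{B.1}$$

By Lemma 1, $u(t)$ is bounded above. So (B.1) gives $T_0(t)\le C\|T(t)\|_1+o(t)$, which proves (9). The feature in use is the only positive coordinate of $u(t)$, and hence the largest. This proves (10).

For (11), let $i(t)$ be the first index that maximizes $u_i(t)$. Then

$$\max_iu_i(t+1)-\max_iu_i(t)\ge u_{i(t)}(t+1)-u_{i(t)}(t).$$

With $\rho$ replaced by 1, the right side has conditional mean 1 when the predictor is zero. When feature $j$ is in use, $i(t)=j$ and the conditional mean is $A_{jj}$. Summing and applying Azuma's inequality gives $\max_iu_i(t)\ge H(t)-O(\sqrt{t\log t})$. Comparing with (B.1) proves (11).

### B.2 Realizing a given game

By scaling the samples we may take $\lambda=1$. Choose $1=\theta_0<\theta_1<\dots<\theta_d<5/4$, and choose $\kappa_j$ with $\theta_{j-1}<1/\kappa_j<\theta_j$. Put $p_0=0$, $q_j=p_j-p_{j-1}$ and $\Gamma^0_{i0}=0$. The $j$-th hard sample has probability $q_j$ and coordinates

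$$h^j_i=1-\theta_i\kappa_j+\gamma\,\theta_i\,\frac{\Gamma^0_{ij}-\Gamma^0_{i,j-1}}{q_j}.$$

For small $\gamma>0$ we have $|h_i^j|\le1/3$, and $h_i^j$ is negative for $i\ge j$ and positive for $i<j$.

The $i$-th easy sample is $\mathbf 1+B_ie_i$, with probability $(1-p_d)/d$. Since all $h_i^j<1$, there is a $B_i>0$ for which $\mu_i-1=\theta_i$.

Feature $j$ errs exactly on $h^1,\dots,h^j$, so its error rate is $p_j$. The sum in (8) telescopes:

$$A_{ij}=\frac1{\theta_i}\sum_{l\le j}q_l(h_i^l-1)=\gamma\Gamma^0_{ij}-\sum_{l\le j}q_l\kappa_l.$$

Hence $\Gamma=\gamma\Gamma^0$. ∎

## Appendix C. The Proofs of Corollary 1 and Theorem 3

### C.1 Analysis for the coordination case

Here (11) reads $\|T(t)\|_1-\max_jT_j(t)=o(t)$. By (9), the vector of vote shares approaches the set of unit vectors. Its steps tend to zero, so it converges to one of them.

Fix $j$ and $K$. Suppose that, during an initial stretch, every sample drawn at the zero predictor is the $j$-th easy sample. Then $y^{(j)}\ge-2$ throughout. The other coordinates never rise, and they fall by at least $1/3$ at each hard update. So with positive probability the run reaches a state where $u_j\ge-2$, and $u_i\le\min\{0,u_j-K\}$ for all $i\ne j$.

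Restart (B.1) from this state. With probability at least $1/2$, its error after $s$ more samples is at most $C(1+s^{2/3})$ for all $s$, where $C$ does not depend on $K$. As long as only feature $j$ has been used, the upper bound on $u_j$ shows that its new tally is at least $cs-C(1+s^{2/3})$. Since $\Gamma_{ij}=-\gamma$ for $i\ne j$, it follows that

$$u_i\le-K-cs+C(1+s^{2/3}).$$

For large $K$ the right side is always negative, so no other feature is ever used. ∎

### C.2 Analysis for the cyclic case

Fix a run on which (9)–(11) and (B.1) hold. Let $N(n)$ be the value of $T$ when $\|T\|_1=n$. By (9), the errors in (10) and (11) are $o(n)$.

By the Arzelà–Ascoli theorem, every sequence $n_l\to\infty$ has a subsequence along which $N(\lfloor n_l\tau\rfloor)/n_l$ converges locally uniformly to a path $X(\tau)$, $\tau\ge0$. The path is Lipschitz and nondecreasing, with $\|X(\tau)\|_1=\tau$. Put $U=\Gamma X$, so that

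$$U_j=\alpha_{j-1}X_{j-1}-\beta_{j+1}X_{j+1}.$$

By (10), $X_j$ is locally constant wherever $U_j<\max_iU_i$. By (11), $\max_iU_i\ge0$.

*There are no three-way ties for $\tau>0$.* A three-way tie would give $\alpha_{j-1}X_{j-1}\ge\beta_{j+1}X_{j+1}$ for every $j$. Since $X\ne0$, all its coordinates would be positive. Multiplying the three inequalities would give $r_1r_2r_3\le1$.

*Two-way ties for the maximum are isolated.* Near a time when $U_j=U_{j+1}>U_{j-1}$, only $X_j$ and $X_{j+1}$ grow. So almost everywhere near that time,

$$\frac{d}{d\tau}(U_{j+1}-U_j)=\alpha_j\dot X_j+\beta_{j+1}\dot X_{j+1}\ge\min\{\alpha_j,\beta_{j+1}\}>0.$$

The lead therefore passes at once from $j$ to $j+1$.

*The path follows the triangle.* While $j$ is the unique leader, $\dot X=e_j$ and $U_j$ is constant. Hence $\max_iU_i$ is constant on $(0,\infty)$, and it is zero by continuity at $\tau=0$. When the lead passes from $j$ to $j+1$ we thus have $U_j=U_{j+1}=0$, which means $X/\tau=P_j$.

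Each period of leadership ends, because $U_{j+1}$ grows at rate $\alpha_j$. Each begins at a positive time, because $X=\tau e_j$ would give $U_{j+1}>0$. So $X(\tau)/\tau$ runs along the segments $P_{j-1}P_j$ in cyclic order. By (12), each period multiplies the leader's coordinate by $r_1r_2r_3$.

Every limit point of $N(n)/n$ equals $X(1)$ for some such path, so it lies on the boundary of the triangle. Conversely, every value $X(\tau)/\tau$ is a limit point, and these values cover that boundary.

Finally, $-\bar g_k^{(j)}>\lambda$ whenever feature $j$ is in use, which happens infinitely often. On the other hand, $(\Gamma P_{j+1})_j<0=\max_i(\Gamma P_{j+1})_i$. When the shares are near $P_{j+1}$, (B.1) and the upper bound on $u$ give $u_j(t)\le-ct$. At those times $-\bar g_{k(t)}^{(j)}\le\lambda-c$. So $\bar g_k$ does not converge. ∎

### C.3 One distribution for the whole range of $\lambda$

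Let $\omega=\epsilon/6$, and let $\delta>0$ be small. Define

$$f^1=(-18,-1,-21),\qquad f^2=(1,-1,20),\qquad f^3=(1,1,-1).$$

The $j$-th hard sample is $\delta^3f^j/q_j$ and has probability $q_j$, where $q_1=q_2=\delta^2$ and $q_3=1-3\omega-2\delta^2$. The $i$-th easy sample is $\delta\mathbf 1+B_ie_i$ and has probability $\omega$. We choose the $B_i$ so that $\mu=(1,1-\delta^2,1)$.

As $\delta\to0$, the hard samples tend to zero and $B_i\to1/\omega$. So for small $\delta$, Assumption 2 holds for all $\lambda\in[\epsilon,1-\epsilon]$. All estimates below are uniform over this range.

Feature 1 errs on the first hard sample, feature 2 on the first and second, and feature 3 on the first and third. Thus

$$p_1=\delta^2,\qquad p_2=2\delta^2,\qquad p_3=1-\epsilon/2-\delta^2,$$

and

$$A_{ij}=\frac{\delta^3F_{ij}-\lambda p_j}{\mu_i-\lambda},\qquad F=\begin{pmatrix}-18&-17&-17\\-1&-2&0\\-21&-1&-22\end{pmatrix}.$$

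For $i\ne2$ we have $(1-\lambda)A_{ij}=\delta^3F_{ij}-\lambda p_j$. For $i=2$ there is the additional term

$$\frac{\delta^2}{1-\lambda-\delta^2}\,\big(\delta^3F_{2j}-\lambda p_j\big).$$

This term is $O(\delta^4)$ for $j=1,2$, and at most $-c\delta^2$ for $j=3$. Subtracting the diagonal entry from each column gives

$$\frac{1-\lambda}{\delta^3}\,\Gamma=\begin{pmatrix}0&-15&5\\17&0&-K\\-3&1&0\end{pmatrix}+O(\delta),\qquad K\ge c/\delta.$$

So Corollary 1(b) applies, with $r_1\to\infty$ and $r_2,r_3\to3$. For small $\delta$ every $r_j\ge2$, and feature $j$ has a share of at least $4/7$ at $P_j$. No sample has a zero coordinate, so a feature with a majority decides every prediction. Almost surely, then, $\mathrm{err}_t$ equals each of $p_1<\epsilon$ and $p_3>1-\epsilon$ infinitely often.

It remains to consider the minimizers of (1). They lie in the ball $\|w\|_1\le\ell(0)/\epsilon$. On this ball, as $\delta\to0$, the objective converges uniformly to

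$$(1-3\omega)\ell(0)+\sum_{i=1}^3\big[\omega\,\ell(w_i/\omega)+\lambda|w_i|\big].$$

For each of the three losses and $0<\lambda<1$, the function $\ell(x)+\lambda|x|$ has a unique minimizer $x_\lambda$, which is positive and continuous in $\lambda$. By compactness, the minimizers of (1) tend to $\omega x_\lambda\mathbf 1$ uniformly in $\lambda$. For small $\delta$ they err only on the first hard sample, so their error is $\delta^2<\epsilon$. ∎

## Appendix D. The Proof of Theorem 4

We may take $d=2$ and consider a run with infinitely many mistakes. Let $x_k=S_k/k$ and $Q=[-\lambda,\lambda]^2$. The steps of $x_k$ are $O(1/k)$, and by Lemma 1 so is its distance to $Q$. Its set $\Omega$ of limit points is therefore a compact connected subset of $Q$. By (2), Lemma 1 and Azuma's inequality, almost surely $S_k=\sum_{i<k}m(v_i)+o(k)$.

As in Appendix C.2, take subsequential limits $X(\tau)$ of $S_{\lfloor n_l\tau\rfloor}/n_l$. The path $x(\tau)=X(\tau)/\tau$ stays in $\Omega$ and satisfies $\tau\dot x=\dot X-x$.

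*Velocities.* In the interior of $Q$ we have $\dot X=\mu$. Near a point inside an edge with outer unit normal $\nu$, each predictor is zero or a positive multiple of $\nu$. So $\dot X$ lies on the segment from $\mu$ to $m(\nu)$. (If $\nu$ never errs, it is not used on this run, and we set $m(\nu)=0$.) At almost every time spent on that edge, $\nu^T\dot X=\lambda$, whereas $\nu^Tm(\nu)\le0$.

Let $L$ be the union of the closed edges with $\nu^T\mu>\lambda$. It consists of at most two adjacent edges. The previous paragraph shows that, at almost every time:

- if $x$ is inside an edge of $L$, then $\dot X=a_\nu$, the unique point of the segment with $\nu^Ta_\nu=\lambda$;
- if $x$ is outside $L$ and is not a corner, then $\dot X=\mu$.

*One-way crossings.* Let $f$ be affine, and suppose that on every limit path $f(x(\tau))$ strictly increases while it lies in an open interval $I$. We claim that $I$ is not contained in $f(\Omega)$.

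Otherwise, take $a<b$ in $I$. Then $f(x_k)$ passes from above $b$ to below $a$ infinitely often. Let $n_l$ be the last index of the $l$-th passage with $f(x_{n_l})\ge b$. The rest of the passage takes at least $cn_l$ steps. A limit path along $n_l$ thus has $f(x(1))=b$ and $f(x(\tau))\le b$ on $[1,1+c]$, a contradiction.

*Limit points outside $L$.* Suppose that $x'\in\Omega\setminus L$ is neither $\mu$ nor a corner. Follow a limit path with $x(1)=x'$ backward in time. It equals $\mu+(x'-\mu)/\tau$, which moves away from the edges of $L$. Since the path stays in $Q$, it must reach a corner $o\notin L$ at some time $\tau_0\in(0,1)$.

Let $f$ be the affine function that equals $\|x-o\|_1$ on $Q$. Since $x'-o=(1-\tau_0)(\mu-o)$, we have $f(\mu)>0$. Whenever $f(x)$ is positive and small enough, $\tau\frac{d}{d\tau}f(x)=f(\mu)-f(x)>0$. But $f(\Omega)$ contains $[0,f(x')]$, which contradicts the claim.

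*Limit points in $L$.* So $\Omega$ lies in the union of $L$ and a finite set. Suppose that it is not a single point. By connectedness, $\Omega\subset L$. After reflecting coordinates, $f(x)=x_1-x_2$ is injective on $L$, so $f(\Omega)$ is a nondegenerate interval. Choose an open subinterval that corresponds to the inside of one edge and omits $f(a_\nu)$. On it, $\tau\frac{d}{d\tau}f(x)=f(a_\nu)-f(x)$ has a constant nonzero sign. This contradicts the claim for $f$ or for $-f$.

Hence $\Omega$ is a single point, and $\bar g_k$ converges. ∎
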